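# From Fitting to Collapse and Back: Baire-Generic Dynamics of the GAN Particle Model with an Optimal Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

The particle model is a standard idealization of Generative Adversarial Networks (GANs). The discriminator is exactly optimal, each generated sample takes an explicit gradient step, and the generator reproduces the moved samples without error. We determine how this iteration behaves for a generic initialization.

Let the data be a Gaussian mixture in any dimension, let the latent space have the same dimension, and fix any sequence of positive step sizes. For a Baire-generic smooth initial generator, the iteration is defined at every step and never converges. It comes arbitrarily close to the data in total variation. It also collapses arbitrarily close to every point, with nearly zero steepness on most of the latent space. Every finite sequence of such fits and collapses occurs in consecutive steps, infinitely often. This holds for the non-saturating, minimax and Kullback–Leibler losses.

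We also show that a slightly perturbed exact fit can collapse at any prescribed step, with no earlier warning from the discriminator gradient or the steepness. Genericity is meant in the sense of category, not probability, and we do not estimate waiting times.

## 1 Introduction

GAN theory usually begins by assuming an optimal discriminator and unlimited capacity. Under these assumptions, Goodfellow et al. (2014, Proposition 2) argued that sufficiently small updates of the generated distribution converge to the data. When the updates move samples, the resulting algorithm is the *particle model* (Johnson & Zhang, 2018; Yi et al., 2023).

Gao & Li (2025) use this model to study an observation: training first fits the data and later collapses, with a spike in the discriminator gradient and a drop in the generator's steepness. Their analysis of fitting uses the optimal discriminator. Their analysis of collapse replaces it by a postulated cone-shaped one. This leaves open whether the model itself passes from fitting to collapse, and whether the two gradients can predict the transition.

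We answer both questions for the unmodified model. The mechanism is a feedback between the two gradients. The generator's Jacobian determines the density, the density determines the discriminator, and the discriminator's Hessian updates the Jacobian. Each round differentiates twice. An imperceptible oscillation in the initial generator can therefore control a much later step, with either outcome in table 1.

Table 1: Two outcomes of one non-saturating step of size $s$, described on most of the generated mass.

| | **Fitting** | **Collapse** |
|---|---|---|
| Description | Each tiny cell of samples is spread over the data. | Each tiny cell is sent near one point $x_*$. |
| Discriminator gradient | Oscillates from cell to cell. | Is close to $(x_*-x)/s$. |
| Generator gradient | Becomes very large. | Becomes nearly zero. |

We make three contributions.

- **Any step can be steered (section 3).** If a run has smooth densities on open sets of full mass up to time $K$, an arbitrarily $C^{2K+1}$-small change of the initial generator produces any prescribed fit or collapse at time $K+1$.
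- **The model is generically well defined for all time (section 4.1).** For Gaussian mixture data this holds even though the updates can fold the distribution and create unbounded densities.
- **A generic run fits and collapses forever (section 4.2).** For such data, every finite sequence of fits and collapses occurs infinitely often. No step-size schedule fixed in advance prevents this, not even a summable one.

## 2 Technical Preliminaries and Basic Assumptions

### 2.1 Discriminator Gradient: The Particle Update

The latent variable $z$ is uniform on $\mathcal Z=(0,1)^n$. A standard Gaussian prior reduces to this one by applying the Gaussian distribution function $\Phi$ to each coordinate.

Write $p$ for the data density and $\rho_k$ for the law of $g_k(z)$, identified with its density when it has one. We study

$$
g_{k+1}=T_k\circ g_k,\qquad T_k(x)=x-s_k\nabla\big[F(\rho_k/p)\big](x). \tag{1}
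$$

The optimal discriminator is $d_k=p/(p+\rho_k)$. For $F(u)=\log(1+u)$ we obtain $T_k(x)=x+s_k\nabla d_k(x)/d_k(x)$. This is the non-saturating GAN (NSGAN) in Algorithm 1 of Gao & Li (2025), with infinitely many particles and exact regression, as in their Theorem 4.1. The minimax loss has $F(u)=\log(u/(1+u))$, and the Kullback–Leibler loss has $F(u)=\log u$.

Since $T_k$ need not be injective, we must say when (1) makes sense.

**Definition 2.1.** For a probability measure $\mu$, let $U(\mu)$ be the largest open set on which $\mu$ has a positive $C^\infty$ density. We call $\mu$ *regular* if $\mu(U(\mu))=1$. A run is *regular up to time $K$* if $\rho_0,\dots,\rho_K$ are regular.

For such a run, $T_j$ is smooth on $U_j:=U(\rho_j)$ for $j\le K$. The maps $g_0,\dots,g_{K+1}$ are smooth on

$$
Z_K=\{z: g_j(z)\in U_j\text{ for }0\le j\le K\},
$$

which is open and has full measure.

### 2.2 Generator Gradient: Steepness, Fitting and Collapse

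Following Gao & Li (2025), the *steepness* of $g$ is $\mathcal S_g(z)=\|J_g(z)\|_2$, where $J_g$ is the Jacobian. Upper bounds on steepness remain true in Gaussian latent coordinates, because $\Phi'<1$. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Definition 2.2.** A *target* with tolerance $\eta>0$ is one of the following conditions at a time $k$.

- $\mathrm{Fit}(\nu,\eta)$, for an absolutely continuous probability measure $\nu$, means $\mathrm{TV}(\rho_k,\nu)<\eta$.
- $\mathrm{Collapse}(x_*,\eta)$, for $x_*\in\mathbb R^n$, means $\mathbb P_z\big(|g_k(z)-x_*|<\eta,\ \mathcal S_{g_k}(z)<\eta\big)>1-\eta$.

A *script* is a finite sequence of targets. It is *performed at time $K$* if its $i$th target is met at time $K+i$ for every $i$.

### 2.3 Assumptions on Data, Loss and Initialization

**Assumption 2.1.** The density $p$ is positive and smooth on $\mathbb R^n$. The function $F$ is smooth on $(0,\infty)$, with $F'>0$. The step sizes $s_k>0$ are fixed in advance. The initial generator is $g_0=\bar g+h$, where $\bar g:\mathcal Z\to\mathbb R^n$ is a fixed smooth map and $h\in\mathcal X:=C^\infty(\mathbb R^n;\mathbb R^n)$.

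The space $\mathcal X$ carries the topology of locally uniform convergence of all derivatives. A subset is *residual* if it contains a countable intersection of dense open sets. Its complement is then *meagre*.

Section 4 also requires the ingredients to have a closed form.

**Assumption 2.2.** The maps $p$, $F$ and $\bar g$ are definable in the real field expanded by $\exp$ and $\Phi$.

This covers functions built from real constants, coordinates, $\exp$ and $\Phi$ by arithmetic, composition and inversion. It includes all finite Gaussian mixtures and the three losses above. One may take $\bar g=0$, or any tanh or softplus network with Gaussian input $\Phi^{-1}(z)$.

Finally, fix a countable additive group $\mathcal E\subset C_c^\infty(\mathcal Z;\mathbb R^n)$ with the following property. For every finite union $\Sigma\subset\mathcal Z$ of closed rational boxes, the elements of $\mathcal E$ supported in $\Sigma$ are dense among the smooth maps supported in $\Sigma$. Such a group exists by separability.

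## 3 A Single Step: Gradient Dynamics and Detection

This section uses only assumption 2.1. All proofs are in the appendices.

### 3.1 Evolution of Discriminator Gradients

For smooth functions supported in a fixed compact set, we write $f_\varepsilon=\mathcal O(\varepsilon^m)$ if, for every $j\ge0$,

$$
\|D^jf_\varepsilon\|_\infty=O(\varepsilon^{m-j})\quad\text{as }\varepsilon\to0.
$$

At an exact NSGAN fit, one step multiplies a density ripple of wave vector $\xi/\varepsilon$ by $-s_k|\xi|^2/(2\varepsilon^2)$, to leading order. The next theorem controls this amplification along any regular run, including one that has already folded.

**Theorem 3.1** (Amplification of a prescribed oscillation). *Suppose the run from $g_0$ is regular up to time $K\ge0$. There are orthonormal coordinates on the sample space with the following property.*

*Let $\ell\ge1$ be an integer and $\alpha>0$. Let $H(x,\theta)=\sum_i b_i(x)\psi_i(\theta)$ be a finite sum, with $b_i\in C^\infty(U_K)$ and $\psi_i$ smooth and $\mathbb Z^n$-periodic. Then there are a compact set $C\subset U_K$ with $\rho_K(C)>1-\alpha$ and perturbations $e_\varepsilon\in\mathcal E$ such that, for small $\varepsilon$, the run from $g_0+e_\varepsilon$ satisfies:*

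*(a) It is regular up to time $K$ with the same sets $U_j$. For $0\le j\le K$,*

$$
e_\varepsilon=\mathcal O(\varepsilon^{2K+\ell+1}),\quad
\rho_j^\varepsilon-\rho_j=\mathcal O(\varepsilon^{2(K-j)+\ell}),\quad
T_j^\varepsilon-T_j=\mathcal O(\varepsilon^{2(K-j)+\ell-1}),
$$

*with supports in fixed compact subsets of $\mathcal Z$ and $U_j$.*

*(b) At every $x$ within distance $\sqrt n\,\varepsilon$ of $C$,*

$$
\begin{aligned}
\big|T_K^\varepsilon-T_K-\varepsilon^{\ell-1}\nabla_\theta H(x,x/\varepsilon)\big|&\le\alpha\varepsilon^{\ell-1},\\
\big\|J_{T_K^\varepsilon}-J_{T_K}-\varepsilon^{\ell-2}\nabla_\theta^2H(x,x/\varepsilon)\big\|_2&\le\alpha\varepsilon^{\ell-2}.
\end{aligned}
$$

### 3.2 Evolution of Steepness

The case $\ell=1$ prescribes where most particles go. The case $\ell=2$ prescribes the Jacobian of the update, and hence the change in steepness, while hardly moving them.

**Theorem 3.2** (Steering one step). *Suppose the run from $g_0$ is regular up to time $K$. Fix a target and $\delta>0$. There is $e\in\mathcal E$ with $\|e\|_{C^{2K+1}}<\delta$ such that the run from $g_0+e$ is regular up to time $K$, with the same sets $U_j$, and meets the target at time $K+1$. Its densities and updates satisfy*

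$$
\sup_{U_j}|\tilde\rho_j/\rho_j-1|<\delta\quad(j\le K),\qquad
\|\tilde T_j-T_j\|_{C^1(U_j)}<\delta\quad(j<K). \tag{2}
$$

*One can also preserve any finite list of targets that the original run meets at times up to $K$.*

### 3.3 Consequences for Early Stopping

**Corollary 3.1** (Collapse without warning). *Consider NSGAN, and let $\bar g$ be a smooth generator whose law is exactly $p$. Fix $K\ge0$, $x_*\in\mathbb R^n$ and $\eta>0$. There is a compactly supported smooth $e$ with $\|e\|_{C^{2K+1}}<\eta$ such that the run from $\bar g+e$ satisfies, everywhere,*

$$
\begin{aligned}
&|\rho_j/p-1|<\eta,\qquad |\mathcal S_{g_j}-\mathcal S_{\bar g}|<\eta(1+\mathcal S_{\bar g}) &&(j\le K),\\
&|\nabla d_j/d_j|<\eta &&(j<K),
\end{aligned}
$$

*and meets $\mathrm{Collapse}(x_*,\eta)$ at time $K+1$.*

**What the two gradients reveal.** In this run, $\nabla d_K/d_K$ is within $\eta/s_K$ of $(x_*-x)/s_K$ on most of the mass, and the steepness then drops almost to zero. Both signals monitored by Gao & Li (2025) therefore appear with an optimal discriminator. However, they appear only in the step that causes the collapse. In this model they can detect such a collapse, but they cannot be guaranteed to anticipate it.

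## 4 The Whole Run: Recurrent Fitting and Collapse

### 4.1 Existence for All Time

Near a fold, the density and the discriminator gradient can be unbounded. A small amount of mass could then be scattered in infinitely many pieces, destroying the smoothness of the next density everywhere. Generically this does not happen.

**Theorem 4.1** (Generic runs are regular). *Under assumptions 2.1 and 2.2, the run from $\bar g+h$ is regular at all times for a residual set of $h\in\mathcal X$.*

### 4.2 Generic Dynamics

**Theorem 4.2** (Generic runs perform every script). *Under assumptions 2.1 and 2.2, there is a residual set of $h\in\mathcal X$ for which the run from $\bar g+h$ is regular at all times and performs every script at infinitely many times.*

In particular, each such run has the following properties.

1. It has arbitrarily long stretches of arbitrarily accurate fit to $p$. Among these are stretches followed immediately by collapse near any chosen point.
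2. If $p$ is a Gaussian mixture, it drops any chosen proper subset of the components, and it hops between components in any chosen order. Take $\nu$ to be the corresponding sub-mixtures.
3. Every probability measure on $\mathbb R^n$ is a weak limit point of $(\rho_k)$, so the run does not converge.

**What smoothing changes.** Suppose both distributions are convolved with a fixed Gaussian before the discriminator is formed. Weak convergence of the generated laws then implies local $C^1$ convergence of the smoothed densities. The update becomes weakly continuous, and theorem 3.2 fails. This is consistent with the stabilizing effect of discriminator noise reported by Gao & Li (2025).

## 5 Related Work

**Convergence with an optimal discriminator.** The argument of Goodfellow et al. (2014) uses convexity in the generated density. Theorem 4.2 shows that its conclusion does not carry over to particle updates with prescribed step sizes. Huang & Zhang (2023) prove convergence of the continuous-time Jensen–Shannon flow and identify the regression step as a source of divergence. Here the regression is exact. Li et al. (2018) prove convergence for a generator with two mean parameters, a class that cannot carry our oscillations.

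**Explicit time steps.** The closest result is due to Xu & Li (2024). They give two examples in which the explicit Euler scheme for the Kullback–Leibler flow fails, and they trace the failure to loss of regularity. We treat generic initial conditions and arbitrary prescribed steps, continue the iteration through its singularities, and identify its entire limit set.

**Mechanisms of collapse.** Becker et al. (2022) and Durr et al. (2023) obtain collapse from kernel discriminators and from coupling between particles, respectively. Neither ingredient is present in (1).

**Sources of the techniques.** Theorem 3.1 is a discrete form of geometric optics (Lax, 1957). Prescribing a gradient off a small set by a uniformly small function is the idea of Alberti (1991), and successive oscillatory corrections go back to Nash (1954). Dense orbits of linear differential operators were studied by Godefroy & Shapiro (1991).

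Proposition C.1 is not claimed as new. It was announced by Grigoriev (2005), and Le Gal (2010) published a proof for functions of one variable. We include a proof in several variables that follows Le Gal's method.

## 6 Conclusion

For Gaussian mixture data and prescribed step sizes, a Baire-generic run of the particle model passes from fitting to collapse and back forever. An optimal discriminator, exact regression and small steps therefore do not suffice for convergence.

The result relies on the unlimited resolution of the model. It does not cover finite networks, smoothed discriminators or adaptive step sizes. It also assigns no probability to collapse under a given random initialization.

---

**Roadmap.**

- Appendix A proves theorem 3.1.
- Appendix B proves theorem 3.2 and corollary 3.1.
- Appendix C establishes a finiteness property of generic smooth maps.
- Appendix D proves theorems 4.1 and 4.2.

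## A Amplification of Oscillations

We treat the latent space as time $-1$, with $T_{-1}=g_0$, $\rho_{-1}=1$ and $U_{-1}=\mathcal Z$.

**Lemma A.1** (Choosing one ancestor). *If the run is regular up to time $K$, there are open sets $A_j\subset U_j$, for $-1\le j\le K$, such that $\rho_K(A_K)=1$ and $T_j:A_j\to A_{j+1}$ is a diffeomorphism for $j<K$.*

*Proof.* The map $g_K$ is smooth on $Z_K$, and $\rho_K$ is absolutely continuous. By Sard's theorem, the images of regular points of $g_K$ form an open set of full $\rho_K$-measure. Near each of its points, $g_K$ has a smooth local inverse with values in $Z_K$.

By Vitali's theorem, countably many disjoint open balls carrying such inverses cover this set up to a null set. Choose one inverse on each ball, and let $A_{-1}$ be the union of their images. Then $g_K$ is a diffeomorphism from $A_{-1}$ onto the union of the balls.

Put $A_j=g_j(A_{-1})$. Each factor of $g_K=T_{K-1}\circ\dots\circ T_{-1}$ is injective with invertible Jacobian on the corresponding set. ∎

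**Lemma A.2** (Transport of a small oscillation). *Let $T:A\to A'$ be a diffeomorphism of open sets, let $\rho>0$ be smooth on $A$, and put $\mu=(\rho/|\det J_T|)\circ T^{-1}$. Suppose $u,r=\mathcal O(\varepsilon^m)$ are supported in a compact set $\Sigma\subset A$, with $m\ge2$. For small $\varepsilon$, the density of $(T+u)_\#(\rho+r)$ equals $\mu$ outside $T(\Sigma)$, and it has the expansion*

$$
\mu-\mu\operatorname{div}(u\circ T^{-1})+\mathcal O(\varepsilon^m).
$$

*Proof.* Put $v=u\circ T^{-1}$, extended by zero. Since $\|J_v\|_\infty\to0$, the map $\mathrm{id}+v$ is a diffeomorphism of $\mathbb R^n$. It fixes the complement of $T(\Sigma)$, so it preserves $T(\Sigma)$. After rescaling $x$ by $\varepsilon$, the inverse function theorem shows that its inverse is $\mathrm{id}+\mathcal O(\varepsilon^m)$. The new density is

$$
\frac{\mu+\mathcal O(\varepsilon^m)}{\det(I+J_v)}\circ(\mathrm{id}+v)^{-1}.
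$$

We have $\det(I+J_v)^{-1}=1-\operatorname{div}v+\mathcal O(\varepsilon^{2m-2})$. The composition changes $\mu$ by $\mathcal O(\varepsilon^m)$ and changes $\mu\operatorname{div}v$ by $\mathcal O(\varepsilon^{2m-2})$. Finally, $2m-2\ge m$. ∎

*Proof of theorem 3.1.* Take the sets of lemma A.1. Let $\phi_j=T_{K-1}\circ\dots\circ T_j:A_j\to A_K$, with $\phi_K=\mathrm{id}$. For $x\in A_K$, write $x_j=\phi_j^{-1}(x)$. For $\xi\ne0$, define the following functions of $x$:

$$
\xi_j=J_{\phi_j}(x_j)^\top\xi,\qquad
\mu_j=\frac{\rho_j(x_j)}{|\det J_{T_j}(x_j)|}\ \ (j<K),\qquad
c_j=s_j\frac{F'(\rho_j/p)}{p}(x_j)\ \ (j\ge0).
$$

The functions $\mu_j$ and $c_j$ are smooth and positive. Differentiating $\exp(\mathrm i\xi\cdot x/\varepsilon)$ with respect to $x_j$ produces the factor $\mathrm i\xi_j/\varepsilon$.

**(i) Choosing the coordinates.** For $0\le j<K$, set

$$
q_j(x,\xi)=\xi_j\cdot\xi_{j+1}=\xi_{j+1}^\top J_{T_j}(x_j)\,\xi_{j+1}.
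$$

The matrix $J_{T_j}(x_j)$ is symmetric and invertible, though possibly indefinite. Thus $q_j(x,\cdot)$ is a nonzero quadratic form, and it vanishes only on a null subset of the unit sphere.

By Fubini's theorem, almost every orthonormal coordinate system has the following property. For every $\xi\in2\pi\mathbb Z^n\setminus\{0\}$, the open set

$$
W_\xi=\{x\in A_K:q_j(x,\xi)\ne0\text{ for }0\le j<K\}
$$

has full $\rho_K$-measure. Fix such coordinates.

**(ii) Reducing to finitely many frequencies.** Choose a compact $C_0\subset U_K$ with $\rho_K(C_0)>1-\alpha$. Approximate each $\psi_i$ in $C^2$ by a real trigonometric polynomial $\tilde\psi_i$. Do this so closely that $\nabla_\theta H$ and $\nabla_\theta^2H$ change by less than $\alpha/2$ for all $\theta$ and all $x$ near $C_0$. Discard the constant terms, which do not affect these derivatives.

Let $\Lambda$ be the finite set of remaining frequencies, and put $W=A_K\cap\bigcap_{\xi\in\Lambda}W_\xi$. Choose a compact $C\subset C_0\cap W$ with $\rho_K(C)>1-\alpha$, and $\chi\in C_c^\infty(W)$ equal to $1$ near $C$. Set $\tilde H=\chi\sum_i b_i\tilde\psi_i$.

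**(iii) Defining the perturbation.** Define amplitudes $a_{j,\xi}\in C_c^\infty(W)$ by

$$
-\frac{\tilde H(x,\theta)}{c_K(x)}=\sum_{\xi\in\Lambda}a_{K,\xi}(x)\exp(\mathrm i\xi\cdot\theta),
\qquad
a_{j,\xi}=-\frac{a_{j+1,\xi}}{\mu_jc_j\,q_j(\cdot,\xi)}\quad(0\le j<K). \tag{3}
$$

With $m_j=2(K-j)+\ell$, put

$$
e^0_\varepsilon(x_{-1})=\varepsilon^{m_0+1}\sum_{\xi\in\Lambda}
\frac{\mathrm i\,a_{0,\xi}\,\xi_0}{\mu_{-1}|\xi_0|^2}\exp(\mathrm i\xi\cdot x/\varepsilon).
$$

This map is real, because the terms for $\pm\xi$ are conjugate. Its support lies in a fixed finite union $\Sigma\subset A_{-1}$ of closed rational boxes.

Choose $e_\varepsilon\in\mathcal E$ supported in $\Sigma$ and within $\varepsilon^{m_0+2}$ of $e^0_\varepsilon$ in $C^{\lceil1/\varepsilon\rceil}$. Then $e_\varepsilon=e^0_\varepsilon+\mathcal O(\varepsilon^{m_0+2})$.

**(iv) Propagating the perturbation.** We claim that $r_j=\rho_j^\varepsilon-\rho_j$ is a smooth function supported in $g_j(\Sigma)$, and that

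$$
r_j(x_j)=\varepsilon^{m_j}\sum_{\xi\in\Lambda}a_{j,\xi}\exp(\mathrm i\xi\cdot x/\varepsilon)+\mathcal O(\varepsilon^{m_j+1}). \tag{4}
$$

For $j=0$, this is lemma A.2 with $T=g_0$, $u=e_\varepsilon$ and $r=0$.

Assume (4) at time $j$. Since $r_j\to0$ uniformly and $g_j(\Sigma)$ is compact in $U_j$, the measure $\rho_j^\varepsilon$ is regular with the same set $U_j$. Expand $F$ in (1). The quadratic remainder contributes $\mathcal O(\varepsilon^{2m_j-1})$, which is $\mathcal O(\varepsilon^{m_j})$ because $m_j\ge1$. Hence $u_j=T_j^\varepsilon-T_j$ is supported in $g_j(\Sigma)$, and

$$
u_j(x_j)=-\mathrm i\varepsilon^{m_j-1}c_j\sum_{\xi\in\Lambda}a_{j,\xi}\,\xi_j\exp(\mathrm i\xi\cdot x/\varepsilon)+\mathcal O(\varepsilon^{m_j}). \tag{5}
$$

Let $j<K$. The mass outside $A_j$ and its update are both unchanged. So $r_{j+1}$ comes entirely from $A_j$, even if other particles also land in $A_{j+1}$.

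Apply lemma A.2 with $m=m_j-1\ge2$. Taking the divergence of (5) with respect to $x_{j+1}$ gives leading amplitudes $-\mu_jc_jq_ja_{j,\xi}$ at order $m_j-2$. By (3), this is (4) at time $j+1$.

This proves (a). At time $K$, equation (5) reads

$$
T_K^\varepsilon-T_K=\varepsilon^{\ell-1}\nabla_\theta\tilde H(x,x/\varepsilon)+\mathcal O(\varepsilon^\ell).
$$

This identity, its first derivative and the choice of $\tilde H$ give (b). ∎

## B Steering

We first record two consequences of theorem 3.1.

**Cells.** Call a cell $\varepsilon(\iota+[0,1)^n)$, with $\iota\in\mathbb Z^n$, *good* if it meets $C$. For small $\varepsilon$, the good cells have $\rho_K^\varepsilon$-mass at least $1-\alpha$. On each of them, $\rho_K^\varepsilon$ is constant up to a factor $1+O(\varepsilon)$, uniformly over the cells.

Let $Q\subset(0,1)^n$ be a finite union of closed boxes. Let $G(Q)$ consist of the points $x$ in good cells with $x/\varepsilon\in Q+\mathbb Z^n$. Then

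$$
\rho_K^\varepsilon(G(Q))\ge(1-\alpha)|Q|-O(\varepsilon). \tag{6}
$$

Given $Q$, we let $\omega_l$ denote a smooth periodic function equal to $\theta_l$ near $Q$.

**Persistence.** By (a), $\|e_\varepsilon\|_{C^{2K+1}}\to0$, and (2) holds for small $\varepsilon$. For $j\le K$, it follows that $\rho_j^\varepsilon\to\rho_j$ in total variation. By the chain rule, $g_j^\varepsilon\to g_j$ and $J_{g_j^\varepsilon}\to J_{g_j}$ pointwise on $Z_K$. Targets are defined by strict inequalities, so Fatou's lemma shows that a target met at a time $j\le K$ is still met for small $\varepsilon$.

*Proof of theorem 3.2.* By persistence, it suffices to meet the new target using finitely many applications of theorem 3.1, each with $\varepsilon$ small.

**(i) Fitting $\nu$.** Let $\beta>0$ be small. Choose a finite mixture $\nu'=\sum_iw_i\,\mathrm{Unif}(D_i)$ of uniform laws on axis-parallel cubes, with $\mathrm{TV}(\nu,\nu')<\beta$. Choose disjoint closed boxes $Q_i\subset(0,1)^n$ with $|Q_i|=(1-\beta)w_i$, and let $Q$ be their union.

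Let $L_i:Q_i\to D_i$ be an affine bijection with diagonal linear part. It is the gradient of a quadratic function. Hence there is a smooth periodic $\psi$ with $\nabla\psi=L_i$ near each $Q_i$.

Suppose maps $S$ converge to $L_i$ in $C^1(Q_i)$. They are eventually injective, their Jacobians converge uniformly, and their images lie in shrinking neighborhoods of $D_i$. So $S_\#\mathrm{Unif}(Q_i)\to\mathrm{Unif}(D_i)$ in total variation. Choose $\alpha\le\beta$ so that errors of at most $2\alpha$ in $S$ and $J_S$ give a total variation error below $\beta$, for every $i$.

Apply theorem 3.1 with $\ell=1$ and

$$
H(x,\theta)=\psi(\theta)-\sum_l(T_K(x))_l\,\omega_l(\theta). \tag{7}
$$

For $\theta\in Q$ we have $T_K+\nabla_\theta H=\nabla\psi$ and $\nabla_\theta^2H=\nabla^2\psi$.

On a good cell, put $S(\theta)=T_K^\varepsilon(\varepsilon(\iota+\theta))$. By (b), for small $\varepsilon$, both $S$ and $J_S$ are within $2\alpha$ of $L_i$ and $J_{L_i}$ on $Q_i$. The conditional law of $\rho_K^\varepsilon$ on this cell is therefore mapped within $2\beta+O(\varepsilon)$ of $\nu'$. Summing over cells gives

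$$
\mathrm{TV}(\rho_{K+1}^\varepsilon,\nu)\le4\beta+O(\varepsilon).
$$

Take $4\beta<\eta$.

**(ii) Collapsing the positions.** Choose $M$ such that

$$
\mathbb P_z(\mathcal S_{g_K}<M)>1-\eta/3. \tag{8}
$$

Let $Q$ be one box with volume close to $1$. Apply theorem 3.1 with $\ell=1$, small $\alpha$ and the profile (7), where now $\nabla\psi=x_*$ near $Q$. By (b) and (6), for small $\varepsilon$ the new run satisfies

$$
\rho_K(|T_K-x_*|<\eta)>1-\eta/3. \tag{9}
$$

It also satisfies (8), by Fatou's lemma. Fix this run and drop its superscripts.

**(iii) Collapsing the steepness.** The new run is regular up to time $K$. Apply theorem 3.1 to it with $\ell=2$, small $\alpha<\eta/M$, and

$$
H(x,\theta)=-\tfrac12\sum_{l,l'}(J_{T_K}(x))_{ll'}\,\omega_l(\theta)\,\omega_{l'}(\theta).
$$

Since $J_{T_K}$ is symmetric, $\nabla_\theta^2H=-J_{T_K}$ for $\theta\in Q$. Thus $\|J_{T_K^\varepsilon}\|_2<\eta/M$ on $G(Q)$. By (6), we can make the mass of this set exceed $1-\eta/3$.

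Because $\ell=2$, we have $T_K^\varepsilon\to T_K$ uniformly. So (8) and (9) persist for small $\varepsilon$. The three events hold together with probability greater than $1-\eta$. On their intersection, $|g_{K+1}^\varepsilon-x_*|<\eta$ and

$$
\mathcal S_{g_{K+1}^\varepsilon}\le\|J_{T_K^\varepsilon}(g_K^\varepsilon)\|_2\,\mathcal S_{g_K^\varepsilon}<\eta.\qquad∎
$$

*Proof of corollary 3.1.* The run from $\bar g$ has $\rho_j=p$, $U_j=\mathbb R^n$ and $T_j=\mathrm{id}$. Apply theorem 3.2. For the perturbed run,

$$
\frac{\nabla d_j}{d_j}=\frac{\tilde T_j-\mathrm{id}}{s_j},\qquad
J_{g_j}=J_{\tilde T_{j-1}}\cdots J_{\tilde T_0}(J_{\bar g}+J_e).
$$

The stated bounds follow from (2) when $\delta$ is small. ∎

## C Generic Smooth Maps Are Tame

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. We use three published results.

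**(O1)** (van den Dries, 1998, Chapter 3.) In an o-minimal expansion, the discrete fibers of a definable map are finite, with uniformly bounded size. A definable integer-valued function on $\mathbb R^n$ is locally constant outside a closed definable null set.

**(O2)** (Speissegger, 1999.) Every o-minimal expansion of the real field has a further o-minimal expansion, its Pfaffian closure, which defines $\exp$ and the antiderivatives of its continuous definable functions of one variable. In particular, it defines $\Phi$.

**(O3)** (Rolin, Speissegger & Wilkie, 2003, Sections 3 and 5.) Suppose each compact box $B$, in each dimension, carries a real algebra $\mathcal C_B$ of smooth functions containing the coordinates. Assume:

- each function extends within the family to a box containing $B$ in its interior;
- the family is closed under restriction, composition and partial differentiation;
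- its germs at $0$ are closed under taking implicit functions, and under division by a coordinate when the quotient is smooth;
- a germ with zero Taylor series is zero.

Then the real field expanded by these functions is o-minimal.

**Proposition C.1.** *For a residual set of $h\in\mathcal X$, the restriction of $h$ to $[0,1]^n$ is definable in an o-minimal expansion of the real field.*

*Proof.*

**(i) Generic Taylor coefficients are eventually independent.** For distinct points $a=(a_1,\dots,a_m)$, let $j^kh(a)\in\mathbb R^{N_k}$ list the Taylor coefficients of $h$ of order at most $k$ at these points. Let $V\subset\mathbb R^{mn+N_k}$ be the set of real points of a variety over $\mathbb Q$ of dimension less than $N_k$. We claim that, generically, $(a,j^kh(a))\notin V$ for all $a$.

For $a$ restricted to a compact set of distinct tuples, this condition is open in $h$. To see that it is dense, let $P$ range over polynomial maps of sufficiently high fixed degree. By Hermite interpolation,

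$$
(a,P)\mapsto\big(a,j^k(h+P)(a)\big)
$$

is a submersion. The preimage of $V$ is a finite union of manifolds of codimension greater than $mn$. Its projection to the space of $P$ is therefore null. This gives density, and exhaustion by compact sets proves the claim.

There are countably many triples $(m,k,V)$. So for $h$ in a residual set, which we now fix, every $(a,j^kh(a))$ has transcendence degree at least $N_k$ over $\mathbb Q$.

Let $\mathbb F\subset\mathbb R$ be a finitely generated field. The integers

$$
N_k-\operatorname{trdeg}_{\mathbb F}\mathbb F(j^kh(a))
$$

are nondecreasing in $k$ and bounded by $mn+\operatorname{trdeg}_{\mathbb Q}\mathbb F$. They are eventually constant. Hence, for all large $k_0$, the coefficients of order greater than $k_0$ are algebraically independent over $\mathbb F(j^{k_0}h(a))$.

**(ii) Expressions.** An *expression* is a finite recipe producing a germ at $0$. It starts from real polynomials and germs $h_i(a+\cdot)$, with $a\in\mathbb R^n$. It may use sums, products, partial derivatives and the following operations:

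- the composition $f(f_1-f_1(0),\dots,f_l-f_l(0))$;
- the quotient $\big(f(x',x_l)-f(x',0)\big)/x_l=\int_0^1\partial_lf(x',tx_l)\,dt$;
- if $\partial_lf(0)\ne0$, the solution $\varphi$ of $f(x',\varphi(x'))=f(0)$ with $\varphi(0)=0$.

Fix an expression $\mathcal L$ that is defined for $h$, and let $a_1,\dots,a_m$ be the distinct points it uses. Call $\tilde h$ *$k$-matched* if $j^k\tilde h(a)=j^kh(a)$. Induction on the recipe gives an integer $k_1$, a finitely generated field $\mathbb F$ and a ball $B$ about $0$ with two properties.

1. For every $k_1$-matched $\tilde h$, the germ $\mathcal L(\tilde h)$ is defined. Each of its Taylor coefficients is a fixed polynomial over $\mathbb F$ in those of $\tilde h$ at the points $a_i$.
2. For $k_1$-matched $\tilde h$ near $h$, this germ has a representative in $C^\infty(B)$ that depends continuously on $\tilde h$. The representative is analytic when $\tilde h$ is polynomial.

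For property 1, the only divisions are by integers and by the finitely many values $\partial_lf(0)$ in the implicit function steps. These values depend on finitely many Taylor coefficients, which we freeze and adjoin to $\mathbb F$. For property 2, shrink the ball at each step and use the smooth and analytic implicit function theorems.

**(iii) Flat expressions vanish.** Suppose $\mathcal L(h)$ has zero Taylor series. Take $k_0\ge k_1$ as in (i), and substitute $j^{k_0}h(a)$ into the polynomials of property 1. The resulting polynomials vanish at algebraically independent values, so they vanish identically. Thus $\mathcal L(\tilde h)$ has zero Taylor series for every $k_0$-matched $\tilde h$.

By Weierstrass approximation and Hermite interpolation, $h$ is a limit in $\mathcal X$ of $k_0$-matched polynomials. For these polynomials, $\mathcal L(\tilde h)$ is analytic with zero Taylor series, so it vanishes on $B$. By continuity, $\mathcal L(h)=0$ on $B$.

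**(iv) Conclusion.** Every expression has a representative whose germs at nearby points, translated to $0$, are again expressions. This follows by induction on the recipe. For the quotient at a point with $x_l\ne0$, one uses that $1/x_l$ is an implicit function.

For a compact box $B$, let $\mathcal C_B$ consist of the restrictions to $B$ of smooth functions near $B$ all of whose translated germs are expressions. The closure conditions of (O3) hold by construction, and its last condition is (iii). The components of $h$ belong to $\mathcal C_{[0,1]^n}$. ∎

## D Generic Runs

**Lemma D.1** (Measurability). *The set $\mathcal R_K$ of $h$ whose run is regular up to time $K$ is Borel. On it, the singular mass of $\rho_{K+1}$ is a Borel function of $h$. Meeting a given target at a time up to $K+1$ is a Borel condition.*

*Proof.* For a rational open ball $B$, the map $f\mapsto f\,dx$ from positive functions in $C^\infty(B)$ to Radon measures on $B$ is continuous and injective. By the Lusin–Souslin theorem (Kechris, 1995, Section 15.A), its image and its inverse are Borel.

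There are countably many such balls. So the condition $x\in U(\mu)$ is jointly Borel in $(\mu,x)$, as are all derivatives of the density there. Integration preserves Borel dependence on parameters. By induction, the sets $\mathcal R_K$, the laws $\rho_k$, and the maps $(h,z)\mapsto(g_k(z),J_{g_k}(z))$ are Borel.

Total variation is weakly lower semicontinuous. The singular mass of $\mu$ is $\lim_{t\downarrow0}\sup_O\mu(O)$, where $O$ ranges over finite unions of rational open balls with $|O|<t$. Both quantities are therefore Borel. ∎

The next lemma is a form of the topological zero–one law. It allows us to work without any continuity of the run in its initial condition.

**Lemma D.2.** *Let $N\subset\mathcal X$ be Borel. Suppose that for every $h\in N$ and every neighborhood $O$ of $h$, some $e\in\mathcal E$ satisfies $h+e\in O\setminus N$. Then $N$ is meagre.*

*Proof.* Otherwise, by the Baire property of Borel sets, there is a nonempty open $O$ with $O\setminus N$ meagre. The hypothesis gives

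$$
O\cap N\subset\bigcup_{e\in\mathcal E}\big((O\setminus N)-e\big).
$$

The right side is meagre because $\mathcal E$ is countable. Then $O$ is meagre, contradicting Baire's theorem. ∎

*Proof of theorem 4.1.*

**(i) The initial law is generically absolutely continuous.** For $\delta>0$, the condition $|\{z:\det J_{g_0}(z)\ne0\}|>1-\delta$ is open in $h$, by inner regularity. It is also dense. Indeed, by Fubini's theorem, almost every $t\in\mathbb R$ satisfies $\det(J_{g_0}+tI)\ne0$ almost everywhere. Intersecting over $\delta=1/i$ proves the claim.

**(ii) Generically no step creates singular mass.** Fix $K\ge0$ and $\delta>0$. Let $N$ be the Borel set of $h\in\mathcal R_K$ for which $\rho_{K+1}$ has singular mass at least $\delta$.

Take $h\in N$ and an integer $m$. Apply theorem 3.1 with $\ell\ge\max(3,m)$ and $H=\frac12\sum_l\omega_l^2$. Choose the box $Q$ and $\alpha\le1/2$ so that $(1-\alpha)|Q|>1-\delta/2$. Then $\|e_\varepsilon\|_{C^m}\to0$. On $G(Q)$, with $t=\varepsilon^{\ell-2}$,

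$$
J_{T_K^\varepsilon}=J_{T_K}+tP,\qquad P=P^\top,\qquad \tfrac12I\preceq P\preceq\tfrac32I.
$$

By Weyl's inequalities, this matrix is invertible unless $J_{T_K}$ has an eigenvalue in $[-2t,0)$. The mass of that exceptional set tends to zero with $t$.

By (6), $T_K^\varepsilon$ is a local diffeomorphism on a set of mass greater than $1-\delta$ when $\varepsilon$ is small. The image of that mass is absolutely continuous, so $h+e_\varepsilon\notin N$. Since $m$ was arbitrary, lemma D.2 shows that $N$ is meagre.

**(iii) Tameness gives regularity.** Take $h$ in the residual sets of (i) and proposition C.1, and outside the meagre sets of (ii) for all $K$ and all $\delta=1/i$. By (O2) and assumption 2.2, one o-minimal structure defines $g_0$, $p$ and $F$.

We show by induction on $j\ge-1$ that $\rho_j$ has a definable, positive, smooth density on a definable open set $V_j$ of full mass. This is clear for $j=-1$.

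Assume it at time $j$. Then $T_j$ is definable and smooth on $V_j$, and $\rho_{j+1}$ is absolutely continuous by the choice of $h$. By Sard's theorem, the definable open set $V_j'=\{x\in V_j:\det J_{T_j}(x)\ne0\}$ has full $\rho_j$-mass. Hence

$$
\rho_{j+1}(y)=\sum_{x\in V_j',\ T_j(x)=y}\frac{\rho_j(x)}{|\det J_{T_j}(x)|}. \tag{10}
$$

The fibers in this sum are discrete. By (O1), the number of terms is uniformly bounded, so (10) is definable. That number is also locally constant outside a closed definable null set.

Let $V_{j+1}$ be the set where the number of terms is locally constant and positive. It is definable and open, and it has full $\rho_{j+1}$-mass. Near any of its points, the finitely many local inverses of $T_j$ account for all terms of (10). The density is therefore smooth and positive there. ∎

*Proof of theorem 4.2.* By theorem 4.1 and lemma D.1, the set $\mathcal R=\bigcap_K\mathcal R_K$ is Borel and residual. The same holds for

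$$
\mathcal R^*=\bigcap_{e\in\mathcal E}(\mathcal R-e),
$$

which is invariant under translation by $\mathcal E$.

Fix a script of length $L$ and an integer $k_0$. Let $N$ be the Borel set of $h\in\mathcal R^*$ whose run never performs this script at a time $K\ge k_0$.

Take $h\in N$ and a neighborhood $O$ of $h$. There are $m$ and $\delta>0$ such that $h+e\in O$ whenever $e\in\mathcal E$ and $\|e\|_{C^m}<\delta$. Choose $K\ge\max(k_0,m)$.

Apply theorem 3.2 successively at times $K,\dots,K+L-1$, with the successive targets of the script. At each application, preserve the targets already met and use a perturbation of $C^m$-norm less than $\delta/L$. Every intermediate initial condition lies in $\mathcal R^*$, so the regularity hypothesis holds each time.

The total perturbation $e$ belongs to $\mathcal E$, and $h+e\in O\setminus N$. By lemma D.2, $N$ is meagre.

Finally, consider the scripts with rational tolerances, rational points $x_*$, and densities from a countable $L^1$-dense set of probability densities. There are countably many, and every target is implied by one of their targets. Removing from $\mathcal R^*$ the sets $N$ for all these scripts and all $k_0$ leaves the required residual set. ∎
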